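# Deep Exploration with Posterior Sampling: Optimal Regret without Completeness or Repeated Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep exploration is often implemented by drawing a critic from a posterior distribution and acting on it. Little is known about what this achieves with a general class of critics. Existing guarantees pay for a model of the environment, assume Bellman completeness, or run each policy many times from a fixed initial distribution. We show that none of these is needed when the average Bellman errors have rank $d$. For every prior, exact posterior sampling has Bayesian regret $\widetilde O(\sqrt{d\min\{d,\log N\}\,T})$ over $T$ episodes, plus a term of order $T^{1/3}$, where $N$ is a covering number of the critic class. The leading term is minimax optimal up to logarithms, and it is at most $\widetilde O(d\sqrt T)$ however large the class is. The bound holds even if an adaptive adversary chooses the initial states and changes the dynamics, provided that the optimal critic and the rank bound are preserved. The proof rests on a PAC-Bayes bound for tests built from replayed episodes. We also show that posterior sampling can need $\Omega(d^2)$ episodes to start learning where repeating policies needs only $\widetilde O(d)$.

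## 1 Introduction

An agent facing delayed rewards has to direct its search by what it does not yet know. Posterior sampling does this by drawing a plausible action-value function and following it for an episode [Strens, 2000; Osband et al., 2013]. Many deep exploration methods imitate it with an ensemble of critics [Osband et al., 2016].

Tasdighi et al. [2025] train such an ensemble on a PAC-Bayesian objective and sample from it in continuous control. They argue that Bayesian uncertainty is ill-suited to critics that are checked only against their own bootstrapped targets, and they leave guarantees open. This raises a question about the ideal that such ensembles imitate. Suppose that the critic class contains the optimal action-value function but is not closed under Bellman backups. Does the exact posterior explore at a cost governed by the critics alone?

The obstacle is that the squared temporal difference error then mixes bias with transition noise. The standard remedy is to freeze a policy and average the *signed* error over many episodes. Posterior sampling may never play the same policy twice, and errors under different policies can cancel. If an adversary chooses the initial states, no agent can repeat an experiment at all.

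We show that replay can replace repetition. The errors of the current critic on *earlier* episodes indicate the weight with which the current episode should be counted. The posterior must already account for every test built from such weights. This gives three results.

- Unmodified posterior sampling attains the minimax regret to leading order (Theorems 1 and 2). Once $\log N>d$, the size of the critic class affects only a lower-order term.
- Realizability and low Bellman rank suffice for worst-case learning with adversarial initial states (Corollary 1). We know of no earlier guarantee in this generality, for any algorithm.
- Resampling in every episode has a real transient cost, at least quadratic in the rank (Theorem 3).

## 2 Background and prior art

### 2.1 Reinforcement learning

States and actions lie in standard Borel spaces, and all primitives are assumed measurable. An episode has $H$ steps with nonnegative rewards whose total $R$ is at most one. A *critic* $f=(f_1,\dots,f_H)$ consists of $[0,1]$-valued functions of a state and an action. It comes with a fixed greedy policy $\pi_f$. Put $V_{f,h}(s)=\max_a f_h(s,a)$ and $V_{f,H+1}=0$.

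The summed temporal difference error of $f$ on a trajectory is
$$
Z(f)=\sum_{h=1}^H\big[f_h(s_h,a_h)-r_h-V_{f,h+1}(s_{h+1})\big]=V_{f,1}(s_1)-R-\Gamma(f),\tag{1}
$$
where $\Gamma(f)=\sum_h[V_{f,h}(s_h)-f_h(s_h,a_h)]\in[0,H]$. One trajectory determines $Z(f)$ for all $f$.

Fix a class $\mathcal Q$ of critics. An *environment* $\theta$ consists of a critic $Q^*\in\mathcal Q$ and a selection rule. Before each episode, the rule picks an initial state and a Markov decision process (MDP) whose optimal action-value function is $Q^*$. The rule may be random and may depend on all earlier policies and trajectories. The agent sees the initial state but not the MDP.

The *Bellman rank* of $\theta$ is the dimension of the span of the functions $f\mapsto\mathbb E[Z(f)]$ on $\mathcal Q$. The expectation ranges over the policies $\pi_g$, $g\in\mathcal Q$, and over all MDPs and initial states that the rule can pick. The agent does not know this span.

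For a single MDP and initial state, the rank is at most $H$ times the Q-type Bellman rank of Jin et al. [2021]. Examples include linear Bellman complete MDPs, the linear $Q^*/V^*$ model, and MDPs of low occupancy complexity with arbitrary critics [Du et al., 2021].

### 2.2 Deep exploration

Guarantees for general function classes fall into three groups, according to how they deal with transition noise.

**(i) Model-based approaches** pay for a class of transition kernels, as in the posterior sampling bounds of Osband and Van Roy [2014]. Goo and Hong [2026] prove that exact posterior sampling is minimax optimal to leading order in tabular and linear mixture MDPs.

**(ii) Completeness-based approaches** assume that the class is closed under Bellman backups. This gives $\sqrt T$ regret for optimism [Jin et al., 2021] and for a modified posterior with an optimistic prior [Dann et al., 2021].

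**(iii) Batching approaches** need no completeness and are closest to our setting. They run each policy many times from a fixed initial distribution [Jiang et al., 2017; Du et al., 2021]. For the V-type variant of the rank, Dong et al. [2020] obtain $\sqrt T$ regret multiplied by a polynomial in the rank, $H$, $\log N$ and the number of actions. For on-policy bilinear classes, Foster et al. [2023] obtain $T^{3/4}$. Liu et al. [2025] improve this to $T^{2/3}$, assuming that expected Bellman errors do not change between episodes.

We analyze the exact posterior and use none of these devices.

### 2.3 PAC-Bayesian analysis

Let $S_t(h)$ be a positive supermartingale started at one for each hypothesis $h$, and let $\rho_0$ be a prior. With probability at least $1-\delta$, every distribution $\rho$ satisfies
$$
\mathbb E_{h\sim\rho}\log S_T(h)\le \mathrm{KL}(\rho\|\rho_0)+\log(1/\delta).\tag{2}
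$$
This follows from Markov's inequality and the Donsker–Varadhan formula [Catoni, 2007; Seldin et al., 2012]. Tasdighi et al. [2025] derive a training loss from a bound of this type. We use (2) only in the analysis and do not rely on their bounds.

## 3 Deep exploration with posterior sampling

Fix $T\ge3$. Let $\mathcal N\subset\mathcal Q$ be a set of size $N\ge2$ that approximates every critic within $1/(HT)$ in supremum norm. Put
$$
L=\log T,\qquad \beta=L+\log N .
$$
The symbol $\lesssim$ hides absolute constants. All proofs are in Appendix A.

### 3.1 A PAC-Bayesian bound for replayed episodes

Consider any filtration, and let $\mathbb E_t$ be the conditional expectation before round $t$. Round $t$ reveals $z_t\in[-1,1]^{\mathcal N}$, and $\zeta_t\in\mathbb R^T$ is known before it. For $k\in\mathbb R^{\mathcal N}$, write $z_t(k)=\sum_f k_fz_t(f)$. Conditional expectations are always taken with $k$ held fixed.

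**Lemma 1.** *Fix an interval $E\subset[T]$, numbers $\nu\in[\beta,2T]$ and $\lambda\ge1/T$, and a constant $p$. With probability at least $1-e^{-p\beta}$, the following holds for all $k$ and all $\alpha\in\mathbb R^T$. Suppose that*

- *$\|k\|_1\le1$ and $\sum_{t\in E}z_t(k)^2\le\lambda$;*
- *$\sum_{t\in E}z_t(f)^2\le\nu$ whenever $k_f\ne0$;*
- *$\|\alpha\|^2\le1/\lambda$, and $|\alpha\cdot\zeta_t|\le1$ and $\|\zeta_t\|^2\le\nu$ for $t\in E$.*

*Then, with constants depending only on $p$,*
$$
\Big|\sum_{t\in E}(\alpha\cdot\zeta_t)\big(z_t(k)-\mathbb E_tz_t(k)\big)\Big|\lesssim L\sqrt{\beta\nu},\tag{3}
$$
$$
\sum_{t\in E}\mathbb E_t|z_t(k)|\lesssim T\lambda+L\sqrt{\beta\nu}.\tag{4}
$$

The bound (3) does not depend on $\lambda$. A complex weighting $\alpha$ of the episodes costs nothing extra when it is paired with a correspondingly low-noise combination $k$ of critics.

### 3.2 The regret bound

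Draw $\theta$ from a prior. Let $\mathcal H_t$ contain the agent's earlier samples and trajectories, together with the initial state $s_{t,1}$ of episode $t$. *Posterior sampling* independently draws $Q_t$ from the law of $Q^*$ given $\mathcal H_t$ and plays $\pi_{Q_t}$. Its Bayesian regret is
$$
\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\big[V_{Q^*,1}(s_{t,1})-R_t\big].
$$

**Theorem 1.** *For every prior on environments of Bellman rank at most $d$, where $d\ge1$, posterior sampling satisfies*
$$
\mathrm{BR}(T)\lesssim L^2\sqrt{d\,\min\{d,\log N\}\,T}\;+\;L^7H(d\beta)^{10/3}\,T^{1/3}.
$$

The agent needs neither $d$ nor $\mathcal N$. The bound has no dependence on the number of states or actions.

**Corollary 1.** *Let the state, action and reward sets be finite, of any size. For given $\mathcal Q$, $d$ and $T$, there is a randomized agent whose expected regret obeys the same bound in every environment of Bellman rank at most $d$.*

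### 3.3 From the bound to the regret

**Replay.** In expectation, regret is the sum of the Bellman errors of the sampled critics under their own policies. Each error is an inner product of two hidden vectors in $\mathbb R^d$. We regress the critic's vector on its errors over earlier episodes, at all scales $\lambda$. These replayed errors act as instrumental variables, an idea brought to temporal difference learning by Bradtke and Barto [1996].

**Two forecasters.** Lemma 1 holds both for an observer who knows $\theta$ and for the agent. Their predictions must therefore agree on all of its tests, in the spirit of Dawid [1985]. This bounds regret by the agent's own forecasts of the errors of critics that it samples later.

**Exchangeability.** A later sample and $Q^*$ have the same conditional law, which forces those forecasts to be small. By (1), reward noise is common to all critics. The remaining noise is $\Gamma$, whose mean at $Q^*$ is the regret itself. This moves the cost of learning the hidden vectors into the lower-order term.

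## 4 Hard instances

The leading term cannot be improved beyond logarithms. The construction is the standard multi-task bandit [Lattimore and Szepesvári, 2020, Chapter 24].

**Theorem 2.** *Let $2\le d\le N$ and $T\ge d^2$. There are a class of at most $N$ critics and a prior on environments of Bellman rank at most $d$, with $H=1$, under which every agent has Bayesian regret $\gtrsim\sqrt{d\min\{d,\log N\}\,T/\log d}$.*

A second term is also necessary for posterior sampling, even when $\log N=O(\log d)$.

**Theorem 3.** *There is $c>0$ such that the following holds for all large $d$. There are $N=\lfloor cd^2\rfloor$ critics and a prior on single MDPs with $H=2$, a fixed initial state and Bellman rank at most $d+1$, such that for all $T\le N/2$:*

1. *posterior sampling has $\mathrm{BR}(T)\ge T/4$;*
2. *an agent that repeats its policies has Bayesian regret $O(d\log^2d)$.*

## 5 Conclusion

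Under low Bellman rank, the exact posterior over critics explores at the optimal rate without completeness and without repeated episodes. In this setting, Bayesian uncertainty with a correct prior is no asymptotic obstacle to deep exploration. Theorem 3 identifies a real weakness during the initial phase.

The results are statistical. They do not cover approximate posteriors such as the ensemble of Tasdighi et al. [2025], and the agent in Corollary 1 is not claimed to be efficient. Our rank is of Q-type, so general block MDPs are not included. The lower-order term is probably far from tight.

# Appendix

## A Proofs and derivations

For Theorem 1 we may assume $d,H,\beta\le T$, since otherwise its bound exceeds $T$. "With high probability" means outside an event of probability $T^{-p}$, for a constant $p$ as large as needed. This survives unions over $T^{O(1)}$ statements. Put
$$
\varphi_\delta(x)=\min\{x^2/\delta,|x|\}.
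$$

We use a standard form of Freedman's inequality. If $\xi_t$ is adapted, $|\xi_t|\le b$ and $x\ge L$, then with probability at least $1-e^{-px}$,
$$
\Big|\sum_t(\xi_t-\mathbb E_t\xi_t)\Big|\lesssim\sqrt{x\min\Big\{\sum_t\xi_t^2,\sum_t\mathbb E_t\xi_t^2\Big\}}+bx.\tag{5}
$$
To obtain it, apply $e^{u-u^2}\le1+u$ and $e^u\le1+u+u^2$ to $u=\pm c\xi_t$, and take a union over $O(L)$ dyadic values $c\le1/(2b)$. If $\xi_t\ge0$, then (5) shows that each of $\sum\xi_t$ and $\sum\mathbb E_t\xi_t$ is $\lesssim$ the other plus $bx$.

### A.1 The PAC-Bayesian bound

The proof combines Maurey's sampling argument [Pisier, 1981] with Gaussian posteriors as in Catoni and Giulini [2017].

*Proof of Lemma 1.* All sums are over $E$. Convexity gives $\sum z_t(k)^2\le\nu$, so we may replace $\lambda$ by $\min\{\lambda,\nu\}$.

Let $\mathbf 1_f$ denote the coordinate vector of $f$. Let $\mathcal K_m$ be the set of averages of $m$ vectors from $\{0,\pm\mathbf 1_f:f\in\mathcal N\}$, so that $\log|\mathcal K_m|\lesssim m\beta$. Let $\tilde k$ average $m$ independent draws that equal $\operatorname{sign}(k_f)\mathbf 1_f$ with probability $|k_f|$, and zero otherwise. Its mean is $k$.

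By (5), $\sum\mathbb E_tz_t(f)^2\lesssim\nu$ on the support of $k$. Hence
$$
\mathbb E_{\tilde k}\sum_t\big[z_t(\tilde k-k)^2+\mathbb E_tz_t(\tilde k-k)^2\big]\lesssim\nu/m.\tag{6}
$$

*Step 1: predictable size of $z_t(k)$.* For dyadic $\eta\in[1/(4T^2),1]$, put $\psi_\eta(x)=\min\{1,x^2/\eta^2\}$ and $m=\lceil\sqrt{\nu/\beta}/\eta\rceil$. We have
$$
\psi_\eta(x)\le2\psi_\eta(x')+2(x-x')^2/\eta^2 .
$$
Use this to pass from $k$ to $\tilde k$, apply (5) with a union over $\mathcal K_m$, and pass back. With (6), this gives
$$
\sum_t\mathbb E_t\psi_\eta(z_t(k))\lesssim\frac{\lambda}{\eta^2}+m\beta+\frac{\nu}{m\eta^2}\lesssim\frac{\lambda}{\eta^2}+\frac{\sqrt{\beta\nu}}{\eta}.
$$
For $|x|\le1$ and $\delta\le1$, we have $\varphi_\delta(x)\lesssim\sum_\eta\eta\psi_\eta(x)$, summed over dyadic $\eta\in[\delta/2,1]$. For $\delta>1$, we have $\varphi_\delta=\varphi_1/\delta$ on $[-1,1]$. Thus, for all $\delta\ge1/(2T^2)$,
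$$
\sum_t\mathbb E_t\varphi_\delta(z_t(k))\lesssim\lambda/\delta+L\sqrt{\beta\nu}.\tag{7}
$$
Since $|x|\le1/T+\varphi_{1/T}(x)$, this proves (4).

*Step 2: change of measure.* Every real $u$ satisfies $e^{u-2\varphi_1(u)}\le1+u+2\varphi_1(u)$. For $|u|\le1/2$, this follows from $e^{u-u^2}\le1+u$. Otherwise the left side is at most one and the right side is at least one.

Now put $\delta=\lambda/\sqrt{\beta\nu}$ and $m=\lceil\nu/\lambda\rceil$. For fixed $(\tilde\alpha,\tilde k)$, let $\xi_t=\pm(\tilde\alpha\cdot\zeta_t)z_t(\tilde k)$. The process
$$
\exp\Big(\delta^{-1}\sum_t\big[\xi_t-\mathbb E_t\xi_t-2\varphi_\delta(\xi_t)-2\mathbb E_t\varphi_\delta(\xi_t)\big]\Big)
$$
is a supermartingale.

Apply (2) with prior $\mathrm{Normal}(0,I/\nu)\otimes\mathrm{Unif}(\mathcal K_m)$ and posterior $\rho=\mathrm{Normal}(\alpha,I/\nu)\otimes\mathrm{Law}(\tilde k)$. The divergence is $\lesssim\beta\nu/\lambda$. By bilinearity, the left side of (3) is
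$$
\lesssim\sqrt{\beta\nu}+\mathbb E_\rho\sum_t\big[\varphi_\delta(\xi_t)+\mathbb E_t\varphi_\delta(\xi_t)\big].
$$
We have $\mathbb E_\rho(\tilde\alpha\cdot\zeta_t)^2\le2$, and
$$
\varphi_\delta(ux')\le4(1+u^2)\big[\varphi_\delta(x)+(x-x')^2/\delta\big].
$$
By (6) and (7), the last sum is $\lesssim\lambda/\delta+L\sqrt{\beta\nu}+\nu/(m\delta)\lesssim L\sqrt{\beta\nu}$. ∎

### A.2 The regret bound

The main theorem needs some basic facts and two more lemmas.

Let $g_t$ and $f^*$ be the nearest points of $\mathcal N$ to $Q_t$ and $Q^*$, with ties broken in a fixed order. Given $\mathcal H_t$, they are independent and identically distributed. We call this *exchangeability*. It is the basic tool of Osband et al. [2013].

We use two filtrations. The expectation $\bar{\mathbb E}_t$ conditions on $(\mathcal H_t,Q_t)$, and we call a sequence *observable* if its $t$-th term is determined by these. From now on, $\mathbb E_t$ conditions in addition on $\theta$ and on the MDPs picked up to episode $t$. Let $Z_t$ and $\Gamma_t$ refer to episode $t$. For fixed $f$, put
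$$
M_t(f)=\mathbb E_tZ_t(f),\qquad\bar M_t(f)=\bar{\mathbb E}_tZ_t(f).
$$
Random critics are substituted after these expectations are taken.

Apply John's theorem to the closed symmetric convex hull of the functions that define the rank, and use $|Z|\le2H$. This gives a map $W:\mathcal N\to\mathbb R^d$, determined by $\theta$, with
$$
M_t(f)=X_t\cdot W(f),\qquad\|X_t\|\le1,\qquad\|W(f)\|\le2H\sqrt d.\tag{8}
$$
Arguments involving $W$ are made conditionally on $\theta$.

Within an episode, let $Y_h=r_1+\dots+r_{h-1}+V_{Q^*,h}(s_h)\in[0,2]$ and $\Delta_h=V_{Q^*,h}(s_h)-Q_h^*(s_h,a_h)$. Then $-Z(Q^*)$ is the sum of the martingale differences $Y_{h+1}-(Y_h-\Delta_h)$. So $Z(Q^*)$ has mean zero, and by (1) the mean of $\Gamma(Q^*)$ is the regret of the episode. Moreover,
$$
\mathbb EZ(Q^*)^2=\sum_h\mathbb E\big[Y_{h+1}^2-(Y_h-\Delta_h)^2\big]\le\mathbb ER^2+4\mathbb E\Gamma(Q^*)\le5 .
$$
Rounding a critic to $\mathcal N$ changes $Z$, $\Gamma$ and $V$ by at most $2/T$. Therefore
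$$
|M_t(f^*)|\le2/T,\qquad\mathbb E_tZ_t(f^*)^2\lesssim1,\qquad\mathbb E\sum_t\Gamma_t(f^*)\le\mathrm{BR}(T)+2.\tag{9}
$$
Since $\Gamma_t(Q_t)=0$, exchangeability and (1) give
$$
\mathrm{BR}(T)=\mathbb E\sum_tM_t(g_t)+O(1).\tag{10}
$$

Fix a set $\mathcal I\subset[T]$ whose indicator sequence is observable. Write $\sum'_{t<n}$ for the sum over $t\in\mathcal I$ with $t<n$, and put
$$
D_{t,n}=\bar M_t(g_n)-\bar M_t(f^*),\qquad K_n(f)=H\beta+{\sum_{t<n}}'\,\Gamma_t(f).
$$

**Lemma 2.** *Let $\Lambda=H\beta+\max_{n\in\mathcal I}\sum'_{t<n}|Z_t(g_n)-Z_t(f^*)|$. With high probability, for all $\delta>0$,*
$$
\sum_{t\in\mathcal I}M_t(g_t)\lesssim LT\delta+dL^2\max_{n\in\mathcal I}{\sum_{t<n}}'\varphi_\delta(D_{t,n})+d^{5/2}L^5\sqrt{\beta H\Lambda}.
$$

*Proof.* Define
$$
z_t(f)=\mathbf 1\{t\in\mathcal I\}\frac{Z_t(f)-Z_t(f^*)}{2H},\qquad
\zeta_n=\mathbf 1\{n\in\mathcal I\}\big(z_1(g_n),\dots,z_{n-1}(g_n),0,\dots,0\big).
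$$
Define $\mu_t$ and $\bar\mu_t$ like $z_t$, with $M_t$ and $\bar M_t$ in place of $Z_t$. Let $\lambda_j=2^j/T$ for $0\le j\le J=\lceil2\log_2T\rceil$.

Apply Lemma 1 in both filtrations, with each fixed member of $\mathcal N$ in place of $f^*$. Take a union over this member, over all intervals, over the $\lambda_j$, and over $\nu\in\{\beta,2\beta,4\beta,\dots\}$ up to $2T$. On the resulting event, (3) holds for $z_t$ with either $\mu_t$ or $\bar\mu_t$ as its mean. Take the least such $\nu$ with $\nu\ge\max_n\|\zeta_n\|^2$. Then $\nu\lesssim\Lambda/H$. The rest of the proof is deterministic.

Rescaling (8) gives $\mu_t(f)=x_t\cdot y(f)$ with $\|x_t\|\le1/T$ and $\|y(f)\|^2\le4dT^2$. Put $y_n=\mathbf 1\{n\in\mathcal I\}y(g_n)$. By (9),
$$
\sum_{t\in\mathcal I}M_t(g_t)\le2+2H\sum_tx_t\cdot y_t.\tag{11}
$$

*Step 1: a design on future critics.* For nonnegative weights $\omega$ on $\{t,\dots,T\}$, with total mass $|\omega|$, let
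$$
G_j(t,\omega)=\min_A\Big[I+\lambda_jA^\top A+\sum_{n\ge t}\omega_n(y_n-A^\top\zeta_n)(y_n-A^\top\zeta_n)^\top\Big].
$$
Here $A\in\mathbb R^{T\times d}$ has zero rows from row $t$ on. Ridge regression attains the minimum in the semidefinite order. The matrix $G_j(t,\omega)$ increases with $\omega$, and
$$
G_{j+1}\preceq2G_j,\qquad I\preceq G_j\preceq(1+4dT^2|\omega|)I .
$$
Also $G_j(t,\omega)\succeq G_j(t+1,\omega)$ when $\omega_t=0$.

Put $\Phi(t,\omega)=\sum_j\log\det G_j(t,\omega)$ and
$$
C=(J+1)d\,\big(1+\log(1+4dT^2)\big)\lesssim dL^2 .
$$
Starting from $\omega^{T+1}=0$, let $\omega^t$ maximize $\Phi(t,\omega)-C|\omega|$ over $\omega\ge\omega^{t+1}$. A maximizer exists because $\Phi$ is continuous and grows logarithmically. This is a backward, penalized version of the design of Kiefer and Wolfowitz [1960].

The matrices $G_j(t,\omega^t)$ decrease in $t$. Write $\Phi_t=\Phi(t,\omega^t)$, so that $\Phi_{T+1}=0$. Comparison with $\omega^{t+1}$ gives $C(|\omega^t|-|\omega^{t+1}|)\le\Phi_t-\Phi_{t+1}$. Summing,
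$$
C|\omega^1|\le\Phi_1\le(J+1)d\,\big(\log(1+4dT^2)+|\omega^1|\big).
$$
Hence $|\omega^1|\le1$ and $\Phi_1\le C$.

Let $A_j^t$ be the minimizer at $(t,\omega^t)$, with residuals $e^t_{j,n}=y_n-(A_j^t)^\top\zeta_n$. The derivative of $G_j$ in $\omega_n$ is $e^t_{j,n}(e^t_{j,n})^\top$. Increasing $\omega_n$ is feasible, so optimality gives
$$
\sum_j(e^t_{j,n})^\top G_j(t,\omega^t)^{-1}e^t_{j,n}\le C\qquad(n\ge t).\tag{12}
$$

*Step 2: decomposition over scales.* Split $[T]$ into at most $C+1$ intervals on which $\lfloor\Phi_t\rfloor$ is constant. Fix one of them, $[t_0,t_1]$. Its last round contributes at most one to $\sum x_t\cdot y_t$, so consider $E=[t_0,t_1)$.

Write $\omega=\omega^{t_1}$, $G_j=G_j(t_1,\omega)$ and $|u|_j^2=u^\top G_j^{-1}u$. Since $\Phi_{t_0}-\Phi_{t_1}<1$, we have $G_j(t_0,\omega^{t_0})\preceq3G_j$.

Put $B_j=A_j^{t_0}-A_{j+1}^{t_0}$, with $A_{J+1}^{t_0}=0$, and $U_{j,t}=B_j^\top\zeta_t$. For $t\in E$,
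$$
y_t=e^{t_0}_{0,t}+\sum_{j=0}^JU_{j,t},\qquad|e^{t_0}_{0,t}|_0^2+\sum_j|U_{j,t}|_j^2\lesssim C,\qquad\lambda_jB_j^\top B_j\preceq12G_j.\tag{13}
$$
For the middle bound, use (12) and $U_{j,t}=e^{t_0}_{j+1,t}-e^{t_0}_{j,t}$ when $j<J$. When $j=J$, use $\|\zeta_t\|^2\le\lambda_J$.

*Step 3: representing vectors by critics.* Write $e_{j,n}=e^{t_1}_{j,n}$. For $u\in\mathbb R^d$, define
$$
k_j[u]=\sum_{n\ge t_1}\omega_n\,(e_{j,n}^\top G_j^{-1}u)\,\mathbf 1_{g_n}.
$$
Only $n\in\mathcal I$ contribute, since the other residuals vanish.

The normal equations say that $\lambda_jA_j^{t_1}$ agrees with $\sum_n\omega_n\zeta_ne_{j,n}^\top$ in the rows before $t_1$. They imply $\sum_n\omega_ny_ne_{j,n}^\top=G_j-I$. They also show that, for $t<t_1$, the number $z_t(k_j[u])$ is the $t$-th entry of $\lambda_jA_j^{t_1}G_j^{-1}u$. Therefore
$$
\mu_t(k_j[u])=x_t\cdot(u-G_j^{-1}u),\qquad\sum_{t<t_1}z_t(k_j[u])^2\le\lambda_j|u|_j^2,\tag{14}
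$$
$$
\|k_j[u]\|_1^2\le\sum_n\omega_n(e_{j,n}^\top G_j^{-1}u)^2\le|u|_j^2.\tag{15}
$$
By (13), (14) and $\|x_t\|\le1/T$,
$$
x_t\cdot y_t=\mu_t\big(k_0[e^{t_0}_{0,t}]\big)+\sum_j\mu_t\big(k_j[U_{j,t}]\big)+O(C/T).\tag{16}
$$

*Step 4: passing to the agent's forecasts.* Let $u_{j,1},\dots,u_{j,d}$ be the columns of $G_j^{1/2}$, so that $|u_{j,i}|_j=1$. Let $\alpha_{j,i}$ be the columns of $B_jG_j^{-1/2}$. Then $U_{j,t}=\sum_i(\alpha_{j,i}\cdot\zeta_t)u_{j,i}$. By (13), $|\alpha_{j,i}\cdot\zeta_t|\lesssim\sqrt C$ on $E$, and $\|\alpha_{j,i}\|^2\lesssim1/\lambda_j$.

Each $g_n$ in the support of $k_j[u_{j,i}]$ has $\sum_Ez_t(g_n)^2\le\|\zeta_n\|^2\le\nu$. With (14) and (15), this shows that Lemma 1 applies to $k_j[u_{j,i}]$ and a constant multiple of $\alpha_{j,i}/\sqrt C$.

Subtracting the two versions of (3) gives, for each $j$,
$$
\Big|\sum_{t\in E}(\mu_t-\bar\mu_t)\big(k_j[U_{j,t}]\big)\Big|\lesssim d\sqrt C\,L\sqrt{\beta\nu}.
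$$
Expanding $e^{t_0}_{0,t}$ in the vectors $u_{0,i}$ and using (4) with $\lambda_0=1/T$ gives the same bound for $\sum_E|\mu_t(k_0[e^{t_0}_{0,t}])|$.

Summed over intervals and scales, these errors contribute $O(d^{5/2}L^5\sqrt{\beta H\Lambda})$ to (11). This also covers the last round of each interval and the remainders in (16).

*Step 5: the forecast terms.* For $t\in E\cap\mathcal I$, it remains to bound
$$
2H\sum_j\bar\mu_t(k_j[U_{j,t}])=\sum_{n\ge t_1}\omega_nq_{t,n}D_{t,n},\qquad q_{t,n}=\sum_je_{j,n}^\top G_j^{-1}U_{j,t}.
$$
By (12) and (13), $|q_{t,n}|\lesssim C$. By (13) and (15), $\sum_n\omega_nq_{t,n}^2\lesssim LC$. Treating $|D_{t,n}|\le\delta$ and $|D_{t,n}|>\delta$ separately gives
$$
|q_{t,n}D_{t,n}|\lesssim\delta q_{t,n}^2/C+C\varphi_\delta(D_{t,n}).
$$
Sum over all $t$ and over $n\in\mathcal I$. Every interval's weights are dominated by $\omega^1$, and $|\omega^1|\le1$. This gives the first two terms of the lemma. ∎

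**Lemma 3.** *Fix $\delta>0$ and let $\chi=L+\min\{\log N,dL\}$. With high probability, for all $n\le T$,*
$$
{\sum_{t<n}}'\varphi_\delta(D_{t,n})\lesssim\chi/\delta+\beta^2\sqrt{\beta H\,\big(K_n(g_n)+K_n(f^*)\big)}.
$$

*Proof.* By (1), $Z_t(f)-Z_t(f')$ is an observable quantity plus $\Gamma_t(f')-\Gamma_t(f)$. Consider any fixed family of $N^{O(1)}$ observable sequences $w_t\in[-1,1]$. By (5), with high probability,
$$
\Big|{\sum_{t<n}}'w_t\big[Z_t(f)-Z_t(f')-\bar M_t(f)+\bar M_t(f')\big]\Big|\lesssim\sqrt{\beta H(K_n(f)+K_n(f'))}\tag{17}
$$
for all $w,f,f',n$. The same holds with $M_t$ in place of $\bar M_t$.

*Step 1: critics with equal errors receive similar forecasts.* Using (8), partition $\mathcal N$ into $e^{O(\chi)}$ cells, determined by $\theta$, on each of which $W$ has diameter at most $1/T$. Within a cell, $|M_t(f)-M_t(f')|\le1/T$.

Apply both versions of (17) with $w_t=\operatorname{sign}(\bar M_t(f)-\bar M_t(f'))$, for all pairs $f,f'$. For pairs in the same cell, subtraction gives
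$$
{\sum_{t<n}}'|\bar M_t(f)-\bar M_t(f')|\lesssim\sqrt{\beta H(K_n(f)+K_n(f'))}.\tag{18}
$$

Fix one of the $O(L)$ relevant values $\kappa\in\{H\beta,2H\beta,4H\beta,\dots\}$, and put $\varepsilon=\sqrt{\beta H\kappa}$. For a cell $\mathcal C$, let $\mathcal C_t=\{f\in\mathcal C:K_t(f)\le\kappa\}$. Let $m_t$ be the average of $\bar M_t$ over $\mathcal C_t$, or zero if this set is empty. The sets $\mathcal C_t$ decrease from $\mathcal C_1=\mathcal C$.

Let $n\ge2$ and $f\in\mathcal C_n$. For $f'\in\mathcal C$, let $t(f')$ be the last $t<n$ with $f'\in\mathcal C_t$. At time $t(f')+1$, both values of $K$ in (18) are at most $2\kappa$. Hence
$$
{\sum_{t<n}}'|\bar M_t(f)-m_t|\lesssim\varepsilon\sum_{f'\in\mathcal C}\frac1{|\mathcal C_{t(f')}|}\le\varepsilon\sum_{i=1}^N\frac1i\lesssim\beta\varepsilon.\tag{19}
$$
The harmonic sum arises by listing the $f'$ in decreasing order of $t(f')$.

*Step 2: the true critic passes all comparisons.* Let $w_t$ be $(\bar M_t(f)-\bar M_t(f^*))/\delta$ clipped to $[-1,1]$. Define $w_t^\circ$ likewise, with $m_t$ in place of $\bar M_t(f)$. Both are predictable for $\mathbb E_t$. By (19), $\sum'(w_t-w_t^\circ)^2\lesssim\beta\varepsilon/\delta$.

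Apply (5) and (9) to $w_t^\circ Z_t(f^*)$, with a union over cells. Apply them also to $(w_t-w_t^\circ)Z_t(f^*)$, with a union over $f$. Since $\chi\le\beta$ and $H\beta\le\varepsilon$,
$$
\Big|{\sum_{t<n}}'w_tZ_t(f^*)\Big|\lesssim\sqrt{\chi{\sum_{t<n}}'w_t^2}+\sqrt{\beta^2\varepsilon/\delta}+H\beta\lesssim\sqrt{\chi{\sum_{t<n}}'w_t^2}+\frac1\delta+\beta^2\varepsilon .
$$
Take $f=g_n$ and the least $\kappa\ge K_n(g_n)$. Then $w_t$ is $D_{t,n}/\delta$ clipped, and with high probability
$$
\Big|{\sum_{t<n}}'w_tZ_t(f^*)\Big|\lesssim\sqrt{\chi{\sum_{t<n}}'w_t^2}+\frac1\delta+\beta^2\sqrt{\beta HK_n(g_n)}.\tag{20}
$$

*Step 3: exchange.* The event (20) depends only on $(\mathcal H_n,g_n,f^*)$. By exchangeability, it has the same probability with $g_n$ and $f^*$ interchanged. The interchange only flips the sign of $w_t$.

Let $S=\sum'\varphi_\delta(D_{t,n})$. Then $S=\sum'w_tD_{t,n}$ and $\sum'w_t^2\le S/\delta$. Combining (17) with both versions of (20),
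$$
S\lesssim\sqrt{\chi S/\delta}+1/\delta+\beta^2\sqrt{\beta H(K_n(g_n)+K_n(f^*))}.
$$
Solving for $S$ proves the lemma. ∎

*Proof of Theorem 1.* Put $b=\mathrm{BR}(T)+2$ and $x=\sqrt{HTb}$. Call episode $n$ *heavy* if $\sum_{t<n}\Gamma_t(g_n)>x$, and *light* otherwise. Both sets are observable. By exchangeability, Markov's inequality and (9), the number $T_{\rm heavy}$ of heavy episodes has mean at most $Tb/x$. Define
$$
\Xi=x+HT_{\rm heavy}+\sum_t\Gamma_t(f^*)+H\sqrt{T\beta}.
$$
Then $\mathbb E\,\Xi\lesssim\sqrt{HTb}+H\sqrt{T\beta}$.

Let $\mathcal I$ be either set. For $n\in\mathcal I$, we have $K_n(g_n)+K_n(f^*)\lesssim\Xi$. For light $n$ this is the definition. For heavy $n$, the sum in $K_n$ has at most $T_{\rm heavy}$ terms.

We next show that $\Lambda\lesssim\Xi$ with high probability. Apply (5) to $\operatorname{sign}(\bar M_t(f))Z_t(f)$ in both filtrations, for all $f$. Taking $f=f^*$ and using (9) gives
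$$
\sum_{t<n}|\bar M_t(f^*)|\lesssim H\sqrt{T\beta}.
$$
By exchangeability, the same holds for $g_n$. By (1),
$$
|Z_t(f)-Z_t(f')|\le\sum_{g\in\{f,f'\}}\big[|\bar M_t(g)|+\Gamma_t(g)+\bar{\mathbb E}_t\Gamma_t(g)\big].
$$
Finally, (5) gives $\sum'_{t<n}\bar{\mathbb E}_t\Gamma_t(g)\lesssim K_n(g)$ for every $g\in\mathcal N$. This proves the claim.

Apply Lemmas 2 and 3 to both sets with $\delta=\sqrt{dL\chi/T}$. The exceptional events contribute $O(1)$ to (10). Jensen's inequality gives
$$
b\lesssim L^{3/2}\sqrt{d\chi T}+L^5(d\beta)^{5/2}\big[H^{3/4}(Tb)^{1/4}+H(T\beta)^{1/4}\big].
$$
Young's inequality absorbs the factor $b^{1/4}$, at the cost $O(L^{20/3}H(d\beta)^{10/3}T^{1/3})$. This also dominates the last term. Since $\chi\lesssim L\min\{d,\log N\}$, the theorem follows. ∎

*Proof of Corollary 1.* Only finitely many deterministic agents map histories to greedy policies. Posterior sampling is a mixture of them. So for every finitely supported prior, one of them meets the bound of Theorem 1. The minimax theorem for bounded games with one finite strategy set gives a single mixture that meets it in every environment. ∎

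### A.3 The hard instances

*Proof of Theorem 2.* Let $q=\min\{\lfloor d/2\rfloor,\lfloor\log N/\log d\rfloor\}$, $k=\lfloor d/q\rfloor\ge2$ and $\Delta=\sqrt{k/T}/16$. Then $q\Delta\le1/4$ and $k^q\le N$.

Actions are vectors $a\in[k]^q$. For $u\in[k]^q$, let
$$
f^u(a)=\tfrac12+\Delta\,|\{i:a_i=u_i\}| .
$$
Rewards are Bernoulli with mean $f^u(a)$, for a uniformly drawn $u$. The Bellman rank is at most $qk\le d$.

Fix $i$ and the other coordinates of $u$. Compare with the problem in which coordinate $i$ contributes no reward. The divergence is at most $6\Delta^2$ per round with $a_i=u_i$, and zero in other rounds. By Pinsker's and Jensen's inequalities, the expected fraction of rounds with $a_i=u_i$, averaged over $u_i$, is at most
$$
1/k+\Delta\sqrt{3T/k}\le3/4 .
$$
The regret is therefore at least $q\Delta T/4\gtrsim\sqrt{qdT}$. ∎

*Proof of Theorem 3.* Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere of $\mathbb R^d$. Condition on $|v_g\cdot v_f|\le1/4$ for all $g\ne f$, an event of probability $1-e^{-\Omega(d)}$. Draw $f^*\in[N]$ uniformly.

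The first action $g\in[N]$ gives no reward and leads to a state $s\in\{0,1\}^N$. Its coordinates are independent, with
$$
s_g=\mathbf 1\{g=f^*\},\qquad\Pr(s_f=1)=\tfrac12-(v_g\cdot v_f)\mathbf 1\{f\ne f^*\}\quad(f\ne g).
$$
The second action $a\in[N]$ gives reward $s_a\mathbf 1\{a=f^*\}$.

Critic $f$ values the first action $f$ at $1$ and all others at $1/2$. At the second step it predicts $s_a\mathbf 1\{a=f\}$. Its greedy policy plays $f$ twice. Thus critic $f^*$ equals $Q^*$, and every other critic's policy has regret one. Under $\pi_g$ with $g\ne f^*$, we have
$$
\mathbb EZ(f)=(v_g\cdot v_f)\mathbf 1\{f\ne f^*\}
$$
for all $f$, including $f=g$. The Bellman rank is therefore at most $d+1$.

*Part 1.* Playing a wrong critic $g$ reveals $s_g=0$, so posterior sampling never plays it again. Draw in advance a table holding the coordinates $(s_f)_{f\ne g}$ for the first play of each $g$. Let $P_f$ be its law given $f^*=f$. Let $P_0$ be its law with the indicator $\mathbf 1\{f\ne f^*\}$ deleted.

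Until it plays $f^*$, the agent's choices are a function of the table and its own randomness. Hence it plays $f^*$ within $T$ episodes with probability at most
$$
T/N+\max_f\mathrm{TV}(P_f,P_0).
$$
It suffices to bound this distance by $1/4$.

At a cost of $o(1)$, drop the conditioning on the vectors and clip probabilities to $[0,1]$. Rotate so that $v_f$ is the first basis vector. For $g\ne f$, write $v_g=(\sigma_gx_g,v_g')$ with $x_g\ge0$ and independent uniform signs $\sigma_g$. Condition on all $(x_g,v_g')$.

The sum $S=\sum_gx_g^4$ has mean at most $3N/d^2\le3c$. So with probability at least $0.99-o(1)$, we have $S\le300c$, all $x_g\le1/4$, and all $|v_g'\cdot v_h'|\le1/4$ for $g\ne h$. No clipping occurs on this event.

Let $P_\varnothing$ be the product law obtained by deleting all terms that contain a sign. Its means lie in $[1/4,3/4]$. Expand the squared likelihood ratio using two independent sign vectors, and let $\eta$ be their coordinatewise product. For either conditional law $P\in\{P_0,P_f\}$, this gives
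$$
1+\chi^2(P\|P_\varnothing)\le\mathbb E_\eta\exp\Big(\sum_g\kappa_gx_g^2\eta_g+\sum_{g\ne h}\kappa_{gh}x_g^2x_h^2\eta_g\eta_h\Big),
$$
with coefficients $0\le\kappa_g,\kappa_{gh}\le8$ that do not depend on $\eta$.

A matrix $A$ with zero diagonal and sufficiently small Frobenius norm satisfies $\mathbb E\,e^{\eta^\top A\eta}\le e^{O(\|A\|_F^2)}$ [Rudelson and Vershynin, 2013, proof of Theorem 1.1]. Here $\|A\|_F\le8S$. With Cauchy–Schwarz and Hoeffding's lemma for the linear part, the right side is $e^{O(S)}$. Thus
$$
\mathrm{TV}(P_f,P_0)\le0.01+O(\sqrt c)+o(1)\le1/4
$$
for small $c$ and large $d$.

*Part 2.* Play each of the first $m=O(\log d)$ critics for $O(d\log d)$ episodes. If one earns a reward, keep it. Otherwise, with suitable constants, two events hold except with probability $O(d^{-2})$.

- By Hoeffding's inequality, the mean of each $s_f$ under each of these policies is estimated within $1/(4\sqrt d)$.
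- Every $f>m$ has $|v_g\cdot v_f|\ge1/\sqrt d$ for some $g\le m$. Indeed, for unconditioned vectors and given $v_f$, each $g$ achieves this independently with constant probability.

Then $f^*$ is the only $f>m$ whose estimates all lie within $1/(4\sqrt d)$ of $1/2$. Playing it from then on gives regret $O(d\log^2d+T/d^2)=O(d\log^2d)$. ∎
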